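\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\def\P{{\bf P}}
\numberwithin{equation}{section}

\begin{document}

\title{On peeping within a constant factor of the optimum in hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Segmentation in a hidden Markov model can be improved by \textit{peeping}, that is, by revealing some hidden states exactly. We give an iterative rule for deciding where to peep, and compare it with all adaptive strategies, for every known finite-state model and every sequence of observations. If some strategy makes $m$ peeps and leaves $e$ classification errors on average, then the rule with threshold $\delta>0$ leaves at most $e+\delta m$ errors and makes $O(m+e/\delta)$ peeps on average, with an absolute implied constant. In particular, when all peeps have the same price, a suitable threshold gives at most $600$ times the optimal expected cost. For $n$ observations and $K$ states the expected running time is $O(nK^3)$, whereas the known exact method is cubic in $n$. The output is the pointwise maximum a posteriori alignment given the revealed states. For $\delta<1/2$ it coincides with the restricted Viterbi alignment.

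We also answer a question of Kuljus and Lember about two-state models. Suppose that the initial and transition probabilities are positive, the states are dependent, and the ratio of the emission densities takes all positive values. Then there are observations for which a single peep, wherever it is placed, increases the expected number of errors of the Viterbi alignment by order $n$.
\end{abstract}

\noindent {\bf Keywords:} hidden Markov model, Viterbi alignment, peeping, active learning, value of information.

\medskip\noindent {\bf AMS:} 60J10, 60J22, 62M05, 62L05

\section{Introduction and preliminaries}

\subsection{Notation}
Let $(Y,X)$ be a hidden Markov model (HMM) with known parameters. The hidden chain $Y$ has states $S=\{1,\ldots,K\}$ and transition matrix $(p_{ij})$, and the emission densities are $f_1,\ldots,f_K$. We fix observations $x^n=(x_1,\ldots,x_n)$ with positive likelihood. \textit{Throughout the paper, $\P$ and $E$ are conditional on $X^n=x^n$.}

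Under $\P$, the sequence $Y_1,\ldots,Y_n$ is a Markov chain, in general inhomogeneous. Our main theorem uses nothing else. Thus forbidden transitions are allowed, no mixing condition is needed, and the theorem applies equally to pairwise Markov models and linear-chain conditional random fields. It is convenient to add two constant variables $Y_0$ and $Y_{n+1}$.

\subsection{Segmentation with peeping}
An \textit{alignment} is an estimate of $(Y_1,\ldots,Y_n)$. Its \textit{classification probability} at $t$ is the probability that it is correct at $t$. The \textit{Viterbi alignment} is a path of maximal probability. The \textit{pointwise maximum a posteriori (PMAP) alignment} maximizes every classification probability, and therefore minimizes the expected number of errors.

Suppose that the value of $Y_t$ can be revealed on request, for example by an expert or an experiment. Following Kuljus and Lember \cite{KL}, we call this \textit{peeping} at $t$. The most probable path through the revealed states is the \textit{restricted Viterbi alignment}. A \textit{strategy} $\sigma$ peeps at one time point after another, then stops and outputs an arbitrary alignment. Each decision can depend on $x^n$, on the states revealed so far and on independent randomization. We write
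$$m(\sigma):=E[\mbox{number of peeps}],\qquad e(\sigma):=E[\mbox{number of errors in the output}].$$
The problem is to make both numbers small. If a peep costs as much as $\lambda$ errors, then the \textit{cost} of $\sigma$ is $e(\sigma)+\lambda m(\sigma)$.

Kuljus and Lember proposed to peep iteratively, always where the restricted Viterbi alignment has its lowest conditional classification probability. In their simulations this works better than choosing all the time points at once. They also found a three-state model in which a peep makes the Viterbi alignment worse. Related rules, based on low confidence or on the gain from the next peep alone, appear in \cite{Scheffer,Kristjansson,AM}. Such rules are fast, but they come without a comparison with the best strategy. The general theory of greedy selection does not provide the comparison we want either. It bounds the gain for submodular or adaptively submodular objectives \cite{KG05,GK}, and it loses a logarithmic factor when the aim is exact identification \cite{Dasgupta}.

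The closest earlier result is due to Krause and Guestrin \cite{KG}. They used the fact that a revealed state splits the chain into independent parts to optimize peeping by dynamic programming over intervals. With a fixed price per peep, their recursion gives the optimal strategy. It has order $n^2K^2$ subproblems with order $nK$ terms each, which is prohibitive for long sequences. To our knowledge, no rule running in linear time was known to be within a constant factor of this optimum.

\subsection{Overview of the main results}

\subsubsection{An iterative rule that competes with every strategy}
The revealed states divide the time axis into blocks. We measure the uncertainty of a block by the expected number of places where two independent posterior paths differ in it. Fix a threshold $\delta>0$. As long as some block has uncertainty above $\delta$, scan it from left to right. Stop at the first $t$ such that, with probability above $1/4$, the part to the left of $t$ would have uncertainty above $\delta/100$ if $Y_t$ were revealed. Peep at $t-1$ and $t$. When all blocks have uncertainty at most $\delta$, output the conditional PMAP-alignment.

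We call this strategy the \textit{quantile scan} and denote it by $\sigma_\delta$. Theorem \ref{main} states that for every strategy $\sigma$,
$$e(\sigma_\delta)\le e(\sigma)+\delta\, m(\sigma),\qquad m(\sigma_\delta)\le 64\,m(\sigma)+320000\,\frac{e(\sigma)}{\delta},$$
and that all the iterations together take $O(nK^3)$ arithmetic operations on average. Different thresholds give the following consequences.
\begin{itemize}
\item[1)] For every price $\lambda$, the scan with $\delta=536\lambda$ has at most $600$ times the optimal cost.
\item[2)] The errors of any strategy can be matched up to a factor $1+\epsilon$, $0<\epsilon\le1$, with $O(1/\epsilon)$ times as many peeps. The whole hidden path can be identified with at most $64$ times the smallest possible expected number of peeps.
\item[3)] For $\delta<1/2$ the output is the restricted Viterbi alignment, and all its conditional classification probabilities are at least $1-\delta$.
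\end{itemize}
The constants are large and have not been optimized, but they do not depend on $n$, $K$, the model or the data. For the rule of \cite{KL}, and for the rule that maximizes the gain from the next peep, no such constants exist (Subsection \ref{other}). Our guarantees concern exact peeps and expected values. We do not treat noisy peeps, prices that vary with $t$, or a hard limit on the number of peeps made by the scan.

\subsubsection{Unsuccessful peeping}
Kuljus and Lember asked whether a peep is always harmless to the Viterbi alignment in two-state models, or in models with positive transitions. Proposition \ref{bad} shows that it is not. Consider a two-state model with positive initial and transition probabilities in which $f_1/f_2$ takes all positive values. Unless the hidden states are independent, there are observations for which \textit{every} single peep adds order $n$ errors on average. By contrast, a completed quantile scan never leaves more expected errors than the original PMAP-alignment.

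\medskip\noindent
Section \ref{sec:lower} contains the lower bounds for the cost of an arbitrary strategy. In Section \ref{sec:alg} they are used to analyse the scan. Section \ref{sec:bad} treats unsuccessful peeping. Two technical proofs are given in the Appendix.

\section{Lower bounds for the cost of peeping}\label{sec:lower}

\subsection{Blocks and their uncertainty}
A \textit{block} is a quadruple $B=(l,i;r,j)$ with $0\le l<r\le n+1$ and $\P(Y_l=i,Y_r=j)>0$. Its \textit{interior} is the possibly empty set $\{l+1,\ldots,r-1\}$. We write $\P_B$ and $E_B$ for probability and expectation given $Y_l=i$ and $Y_r=j$. The block with $l=0$ and $r=n+1$ is denoted by $B_0$.

Given the randomization of a strategy, the event that it has produced a particular record of peeps is just the event that $Y$ has the recorded values at the recorded times. Hence, by the Markov property, the interiors of the blocks $B$ between consecutive revealed states are conditionally independent given the record, with laws $\P_B$.

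For $l<t<r$, cutting $B$ at $t$ gives the two random blocks
$$B_t^-:=(l,i;t,Y_t),\qquad B_t^+:=(t,Y_t;r,j).$$
We also put $B_r^-:=B$. The \textit{uncertainty} of $B$ is
$$g(B):=\sum_{l<u<r}g_u(B),\qquad g_u(B):=1-\sum_{k\in S}\P_B(Y_u=k)^2.$$
Thus $g_u(B)$ is the probability that two independent paths with law $\P_B$ differ at $u$. Let
$$b(B):=\sum_{l<u<r}\big(1-\max_k\P_B(Y_u=k)\big)$$
be the expected number of PMAP-errors in $B$. For a probability vector $q$ we have $(\max_k q_k)^2\le\sum_k q_k^2\le\max_k q_k$, so that
\begin{equation}\label{bg}
b(B)\le g(B)\le 2b(B).
\end{equation}
Since $q\mapsto 1-\sum_kq_k^2$ is concave, Jensen's inequality gives
\begin{equation}\label{jensen}
E_B\,g(B_t^-)\le\sum_{l<u<t}g_u(B),\qquad E_B\,g(B_t^+)\le\sum_{t<u<r}g_u(B).
\end{equation}

\subsection{Cutting a block}
From now on $\delta>0$ is fixed, and
$$\mu:=\frac{\delta}{2500}.$$
We consider strategies that act on the interior of a block $B$ under the law $\P_B$, and we use two value functions.
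\begin{itemize}
\item[1)] $V(B)$ is the smallest expected cost when a peep costs $\delta$ and an error costs $1$.
\item[2)] $U(B)$ is the smallest expected cost in the following auxiliary problem. A peep costs $\mu$. At the end, the strategy reports a probability vector $q_u$ on $S$ for every interior time $u$, and pays the Brier score \cite{Brier}
$$\sum_{k\in S}\big(q_u(k)-I_{\{Y_u=k\}}\big)^2.$$
\end{itemize}
In the second problem the best report is the conditional law of $Y_u$ given the revealed states. Its conditional expected score is $1-\sum_kq_u(k)^2\le1$. Thus the smallest cost without peeping is $b(B)$ in the first problem and $g(B)$ in the second. There are finitely many deterministic peeping rules, and a randomized rule is a mixture of them, so both problems have deterministic optimal strategies. Such a strategy either never peeps or starts with a peep at a fixed time. Therefore
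\begin{equation}\label{trivial}
b(B)\wedge\delta\le V(B)\le b(B),\qquad g(B)\wedge\mu\le U(B)\le g(B).
\end{equation}
A report concentrated on one state scores $0$ if the state is correct and $2$ otherwise. Hence every strategy $\sigma$ satisfies
\begin{equation}\label{compare}
V(B_0)\le e(\sigma)+\delta\,m(\sigma),\qquad U(B_0)\le 2e(\sigma)+\mu\,m(\sigma).
\end{equation}

The next lemma says that a free peep does not increase the optimal cost on average. This is the decomposition behind the recursion of \cite{KG}. We also need to record which side of the cut contains the first peep of an optimal strategy.

\begin{lemma}\label{cut}
Let $B=(l,i;r,j)$ and $l<t<r$. For $F=U$ and for $F=V$,
\begin{equation}\label{cut0}
F(B)\ge E_B\big[F(B_t^-)+F(B_t^+)\big].
\end{equation}
If an optimal strategy for $U(B)$ starts with a peep at $p$, then
\begin{align}
U(B)&\ge E_B\big[(U(B_t^-)\vee\mu)+U(B_t^+)\big]\quad\mbox{when } p\le t,\label{cutL}\\
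U(B)&\ge E_B\big[U(B_t^-)+(U(B_t^+)\vee\mu)\big]\quad\mbox{when } p\ge t.\label{cutR}
\end{align}
\end{lemma}

\begin{proof}
Write the random cost of an optimal strategy as $C^-+C^0+C^+$, where the three non-negative terms collect the prices and losses at times $u<t$, $u=t$ and $u>t$. Given $Y_t$, the states to the right of $t$ are independent of those to the left, and can be regarded as randomization. So, given $Y_t$, the strategy acts on $B_t^-$ as a randomized strategy with cost $C^-$. It follows that $E_B[C^-|Y_t]\ge F(B_t^-)$. In the same way $E_B[C^+|Y_t]\ge F(B_t^+)$, which proves (\ref{cut0}). In the auxiliary problem, we always have $C^-\ge\mu$ if $p<t$, $C^0\ge\mu$ if $p=t$, and $C^+\ge\mu$ if $p>t$. This gives (\ref{cutL}) and (\ref{cutR}).
\end{proof}

\subsection{Cutting off a light block}
A block $B$ is called
\begin{itemize}
\item[] \textit{open} if $g(B)>\delta$, and \textit{closed} otherwise;
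\item[] \textit{heavy} if $g(B)>\delta/100$, and \textit{light} otherwise.
\end{itemize}
Light blocks are closed. By (\ref{trivial}), heavy blocks satisfy $U(B)\ge\mu$. The algorithm will never return to a closed block, so we define
$$U^o(B):=U(B)\,I_{\{B\ {\rm open}\}}.$$

Suppose that a cut at $s$ usually leaves a light block on the left. We would like to conclude that discarding this block, whenever it is closed, removes a fixed part of the uncertainty to the left of $s$. This is false for $g$, because all the uncertainty can be carried by a rare value of $Y_s$. However, after such a value it pays to peep backwards until the path returns to ordinary states. Because of this, the conclusion holds for $U$.

\begin{lemma}\label{trace}
Let $B=(l,i;r,j)$ and $l<s<r$. If $\P_B(B_s^-\mbox{ is heavy})\le1/4$, then
$$E_B\,U^o(B_s^-)\le0.915\sum_{l<u<s}g_u(B).$$
\end{lemma}
The lemma is proved in Subsection \ref{app:trace}. We use it through the following corollary.

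\begin{corollary}\label{left}
Under the assumptions of Lemma \ref{trace}, suppose that some optimal strategy for $U(B)$ either never peeps or starts with a peep at a time $p\le s$. Then
$$U(B)-E_B\big[U^o(B_s^-)+U(B_s^+)\big]\ge\min\Big\{0.085\sum_{l<u\le s}g_u(B),\ \frac{3\mu}{4}\Big\}.$$
\end{corollary}

\begin{proof}
If the strategy never peeps, then $U(B)=g(B)$. By (\ref{trivial}) and (\ref{jensen}), $E_BU(B_s^+)\le\sum_{s<u<r}g_u(B)$. Lemma \ref{trace} now bounds the left-hand side below by the first term of the minimum. If the strategy starts at $p\le s$, then by (\ref{cutL}) the left-hand side is at least
$$E_B\big[(U(B_s^-)\vee\mu)-U^o(B_s^-)\big]\ge\mu\,\P_B(B_s^-\mbox{ is closed})\ge\frac{3\mu}{4}.$$
\end{proof}

\section{Iterative algorithm}\label{sec:alg}

\subsection{Description of the quantile scan}
\begin{description}
\item[Input:] the model, the observations $x^n$ and a threshold $\delta>0$.
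\item[Initialization:] the only current block is $B_0$.
\item[While some current block is open, do:] take the leftmost open block $B=(l,i;r,j)$, and
\begin{itemize}
\item[1)] find its \textit{cut point}
\begin{equation}\label{cutpoint}
t:=\min\Big\{u:\ l<u\le r,\ \ \P_B(B_u^-\mbox{ is heavy})>\frac14\Big\};
\end{equation}
\item[2)] peep at $t-1$, and also at $t$ if $t<r$;
\item[3)] replace $B$ by the blocks into which the revealed states divide it.
\end{itemize}
\item[Output:] the PMAP-alignment given all the revealed states.
\end{description}
The set in (\ref{cutpoint}) contains $r$, because $B_r^-=B$ is open. It does not contain $l+1$, because $B_{l+1}^-$ has empty interior. Hence $t-1$ is an interior point of $B$, and there are at most $n$ iterations. The algorithm uses only $g$. The functions $U$ and $V$ are never computed.

The rule combines two classical ideas. If the only uncertainty is the position of one change point, it splits the possible positions at a quantile, as in the construction of nearly optimal search trees \cite{Mehlhorn}. If the uncertainty consists of many separate pieces, it resembles the greedy method for piercing intervals, which always takes the earliest right endpoint.

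\subsection{Comparison with an arbitrary strategy}

\begin{theorem}\label{main}
Let $Y_1,\ldots,Y_n$ be a Markov chain with $K$ states and known, possibly inhomogeneous, law $\P$. Let $\delta>0$. Then for every strategy $\sigma$,
\begin{align}
e(\sigma_\delta)&\le e(\sigma)+\delta\,m(\sigma),\label{errors}\\
m(\sigma_\delta)&\le 64\,m(\sigma)+320000\,\frac{e(\sigma)}{\delta}.\label{peeps}
\end{align}
Moreover, $\sigma_\delta$ can be implemented so that the expected total number of arithmetic operations is $O(nK^3)$, uniformly in $\delta$ and $\P$.
\end{theorem}

To count the iterations, we use the potential
$$\Psi(B):=\Big(U(B)-\frac{\mu}{2}\Big)I_{\{B\ {\rm open}\}}.$$
An iteration can make progress by closing a block on which an optimal strategy would spend something. It can also make progress by turning one open block into two, and the term $-\mu/2$ accounts for this. Since $U\ge\mu$ on heavy blocks,
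\begin{equation}\label{psi}
0\le\Psi\le U^o\le U,\qquad\mbox{and}\qquad U(B)-\Psi(B)\ge\frac{\mu}{2}\quad\mbox{if $B$ is heavy}.
\end{equation}

\begin{proposition}\label{drift}
Let $B=(l,i;r,j)$ be an open block with cut point $t$. Put $A:=B_{t-1}^-$ and $D:=B_t^+$, with the convention $U(D)=\Psi(D)=0$ if $t=r$. Then
\begin{equation}\label{drifteq}
\Psi(B)-E_B\big[\Psi(A)+\Psi(D)\big]\ge\frac{\mu}{32}.
\end{equation}
\end{proposition}

\begin{proof}
Let $s:=t-1$ and $W:=B_t^-$. By (\ref{cutpoint}),
\begin{equation}\label{quantile}
\P_B(A\mbox{ is heavy})\le\frac14<\P_B(W\mbox{ is heavy}).
\end{equation}
Fix a deterministic optimal strategy for $U(B)$.

\medskip\noindent
\textit{Case 1: the strategy never peeps, or starts at a time $p\le s$.} By (\ref{jensen}) and (\ref{quantile}),
$$\sum_{l<u\le s}g_u(B)\ge E_B\,g(W)\ge\frac{\delta}{400}.$$
We also have $E_BU(B_s^+)\ge E_BU(D)\ge E_B\Psi(D)$. This is trivial for $t=r$, and otherwise it follows from (\ref{cut0}) applied to $B_s^+$ at $t$. Since $\Psi(A)\le U^o(A)$, Corollary \ref{left} shows that the left-hand side of (\ref{drifteq}) is at least
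$$\min\Big\{\frac{0.085\,\delta}{400},\ \frac{3\mu}{4}\Big\}-\frac{\mu}{2}=\frac{17\mu}{32}-\frac{\mu}{2}=\frac{\mu}{32}.$$

\medskip\noindent
\textit{Case 2: the strategy starts at a time $p\ge t$.} Then $t<r$. Whether $D$ is open or closed, $U(D)\vee\mu\ge\Psi(D)+\mu/2$. Hence (\ref{cutR}) gives
$$\Psi(B)=U(B)-\frac{\mu}{2}\ge E_B\big[U(W)+\Psi(D)\big].$$
Given $Y_t$, the states in the interior of $W$ have law $\P_W$, and $A=W_s^-$. So the left-hand side of (\ref{drifteq}) is at least $E_B\Delta(W)$, where
$$\Delta(W):=U(W)-E_W\Psi(A).$$
By (\ref{cut0}) and (\ref{psi}), for every value of $W$,
\begin{equation}\label{Delta}
\Delta(W)\ge E_W\big[U(A)-\Psi(A)\big]\ge0.
\end{equation}
We claim that $\Delta(W)\ge\mu/8$ whenever $W$ is heavy. If $\P_W(A\mbox{ is heavy})>1/4$, this follows from (\ref{Delta}) and (\ref{psi}). Otherwise Corollary \ref{left} applies to $W$ and $s$. Indeed, $s$ is the last interior point of $W$, so no strategy on $W$ can start to the right of $s$. The corollary gives
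$$\Delta(W)\ge\min\Big\{0.085\,g(W),\ \frac{3\mu}{4}\Big\}=\frac{3\mu}{4},$$
because $g(W)>\delta/100=25\mu$. This proves the claim. Together with (\ref{quantile}) and (\ref{Delta}), it yields $E_B\Delta(W)\ge\mu/32$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $T\le n$ be the number of iterations. Let ${\cal B}_k$ be the set of current blocks after $k\wedge T$ iterations.

By (\ref{cut0}), applied once for each peep, $E\sum_{B\in{\cal B}_k}V(B)$ does not increase with $k$. Every block $B\in{\cal B}_n$ is closed. Thus $b(B)\le\delta$ by (\ref{bg}), and $V(B)=b(B)$ by (\ref{trivial}). Therefore
$$e(\sigma_\delta)=E\sum_{B\in{\cal B}_n}b(B)=E\sum_{B\in{\cal B}_n}V(B)\le V(B_0),$$
and (\ref{errors}) follows from (\ref{compare}).

Next put $\Psi_k:=\sum_{B\in{\cal B}_k}\Psi(B)\ge0$. An iteration replaces $B$ by the blocks $A$ and $D$ of Proposition \ref{drift} and a block with empty interior. Hence
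$$E\Psi_{k-1}-E\Psi_k\ge\frac{\mu}{32}\,\P(T\ge k),\qquad k=1,\ldots,n.$$
Summing over $k$ and using (\ref{compare}), we get
$$ET\le\frac{32}{\mu}\,U(B_0)\le32\,m(\sigma)+160000\,\frac{e(\sigma)}{\delta}.$$
An iteration makes at most two peeps, so (\ref{peeps}) holds. The running time is treated in Subsection \ref{app:time}.
\end{proof}

\begin{corollary}\label{price}
Under the assumptions of Theorem \ref{main}, the following statements hold.
\begin{itemize}
\item[1)] If $\lambda>0$ and $\delta=536\lambda$, then
$$e(\sigma_\delta)+\lambda\,m(\sigma_\delta)\le600\min_\sigma\big(e(\sigma)+\lambda\,m(\sigma)\big).$$
\item[2)] If $\delta$ is smaller than every positive value of $g$, then $\sigma_\delta$ makes no errors, and $m(\sigma_\delta)\le64\,m(\sigma)$ for every strategy $\sigma$ that makes no errors.
\item[3)] For every strategy $\sigma$ and every $\epsilon>0$, there is a threshold $\delta$ such that
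$$e(\sigma_\delta)\le(1+\epsilon)\,e(\sigma),\qquad m(\sigma_\delta)\le\Big(64+\frac{320000}{\epsilon}\Big)m(\sigma).$$
\end{itemize}
\end{corollary}

\begin{proof}
For 1), add $\lambda$ times (\ref{peeps}) to (\ref{errors}), and note that $536+64=600$ and $1+320000/536<600$. In 2), every closed block has $g(B)=0$, so the output is correct almost surely, and (\ref{peeps}) applies with $e(\sigma)=0$. For 3), take $\delta=\epsilon\,e(\sigma)/m(\sigma)$ if both $e(\sigma)$ and $m(\sigma)$ are positive. If $e(\sigma)=0$, use 2), which is possible because there are finitely many blocks. If $m(\sigma)=0$, take $\delta=n$, so that the scan does not peep.
\end{proof}

We now return to the Viterbi alignment. The iterative algorithm of \cite{KL} aims to raise all its conditional classification probabilities above a given level. The scan reaches any level below one, and (\ref{peeps}) bounds the number of peeps it uses.

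\begin{corollary}\label{viterbi}
Let $\delta<1/2$. When the scan stops, the restricted Viterbi alignment is unique and equals the output of the scan. All its conditional classification probabilities are at least $1-\delta$. Thus (\ref{errors}) and (\ref{peeps}) hold for the restricted Viterbi alignment. In particular, its expected number of errors is at most $b(B_0)$, and the expected number of peeps is at most $320000\,b(B_0)/\delta$.
\end{corollary}

\begin{proof}
Let $B$ be a closed block, and let $y$ range over the paths on its interior. Two independent paths with law $\P_B$ differ somewhere in the interior with probability at most $g(B)$. Hence
$$\max_y\P_B(y)\ge\sum_y\P_B(y)^2\ge1-\delta>\frac12.$$
So the most probable path in $B$ is unique. Each of its states has probability at least $1-\delta$ and is therefore the unique PMAP-state. The blocks are conditionally independent, so the restricted Viterbi alignment is made up of these paths. For the last statement, let $\sigma$ output the PMAP-alignment without peeping.
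\end{proof}

For $\delta\ge1/2$ the output may contain forbidden transitions. If a path of positive probability is required, one can output the most accurate such path, which is found by a Viterbi-type recursion \cite{LK}. A path drawn from the conditional law has positive probability and makes $\sum_Bg(B)$ errors on average, where the sum is over the final blocks. By (\ref{bg}), the requirement therefore at most doubles the expected number of errors.

\subsection{Comparison with other iterative rules}\label{other}
The next two examples show that the choice of the time points matters. In both of them $\lambda=1$, and the lower bounds hold for any stopping rule and any final alignment.

\paragraph{Lowest classification probability.}
Let $n$ be large, $\eta=1/n$ and $Y_1=1$, and consider the transition matrix
$$\left(\begin{array}{ccc}\frac12&\frac12&0\\[2pt]0&\frac{1+\eta}{2}&\frac{1-\eta}{2}\\[2pt]1&0&0\end{array}\right).$$
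States 1 and 2 always emit the same symbol, state 3 always emits another one, and we observe the first symbol $n$ times. The hidden path is determined by the time $\tau\in\{2,\ldots,n+1\}$ at which it enters state 2, where $\tau=n+1$ means that it stays in state 1. The probability of $\tau=k$ is proportional to $(1+\eta)^{(n-k)\vee0}$, so these probabilities differ by a factor less than $3$.

Apart from a tie between the last two values, the restricted Viterbi alignment enters state 2 at the earliest time not yet excluded. Its lowest classification probability is at that time. Thus the rule of \cite{KL} peeps at $2,3,4,\ldots$ until it finds $\tau$. Suppose it gives up after $k$ peeps; a randomized stopping rule is a mixture of such rules. If $k\ge n/4$, the expected number of peeps is of order $n$. If $k<n/4$, then with probability bounded away from zero $\tau$ is not found. In that case both states have conditional probability bounded away from zero at all times between $n/2$ and $3n/4$. Either way the cost is of order $n$. Bisection finds $\tau$ with $\lceil\log_2n\rceil$ peeps, so the rule loses a factor of order at least $n/\log n$.

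\paragraph{Largest gain from the next peep.}
Now consider the rule that peeps where the expected decrease in the number of PMAP-errors is largest (cf.\ \cite{AM}). Let $n=4^k$, let $\tau$ be uniform on $\{4,4^2,\ldots,4^k\}$, and let $Y_u=1$ for $u<\tau$ and $Y_u=2$ for $u\ge\tau$. This is an inhomogeneous Markov chain. It becomes the posterior law of an HMM with uninformative observations when time is included in the state.

Suppose the remaining candidates are $4,\ldots,4^j$, where $j\ge2$. On the interval $I_i:=[4^i,4^{i+1})$, $1\le i<j$, the state is constant and the PMAP-error probability is $\min(i,j-i)/j$. A peep in $I_{j-1}$ therefore gains at least $3\cdot4^{j-1}/j$. A peep in an earlier interval gains nothing on $I_{j-1}$, since state 2 keeps probability at least $1/2$ there after either answer. Its gain is thus at most
$$\sum_{i=1}^{j-2}3\cdot4^i\,\frac{j-i}{j}\le\frac{3\cdot4^{j-1}}{j}\sum_{a\ge1}(a+1)4^{-a}=\frac79\cdot\frac{3\cdot4^{j-1}}{j}.$$
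So the rule tests the candidates one at a time, starting from the largest. If it gives up after fewer than $k/2$ peeps, it leaves a number of expected errors that is exponential in $k$. Otherwise it makes order $k$ peeps on average. Bisection over the candidates needs $\lceil\log_2k\rceil$ peeps, so the rule loses a factor of order at least $\log n/\log\log n$.

\section{Unsuccessful peeping}\label{sec:bad}
Let $v$ be the Viterbi alignment, and let $v^{(t)}$ be the restricted Viterbi alignment after a single peep at $t$. The expected number of errors added by this peep is
$$L_t:=\sum_{u=1}^n\P\big(Y_u\ne v^{(t)}_u\big)-\sum_{u=1}^n\P\big(Y_u\ne v_u\big),$$
where the first sum is averaged also over the revealed value. In \cite{KL}, peeping is called \textit{unsuccessful} if $L_t>0$. The example given there has a forbidden transition, and the peep is made where the classification probability is high. Neither feature is needed.

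\begin{proposition}\label{bad}
Let $K=2$, let all initial and transition probabilities be positive, and suppose that $f_1/f_2$ takes every value in $(0,\infty)$.
\begin{itemize}
\item[1)] If $p_{11}p_{22}=p_{12}p_{21}$, then $L_t\le0$ for all observations and all $t$.
\item[2)] Otherwise there is $c>0$ such that for every sufficiently large $n$ divisible by $3$, some observations $x^n$ give $L_t\ge cn$ for all $t=1,\ldots,n$.
\end{itemize}
\end{proposition}
The condition on the densities holds for normal distributions with equal variances and different means. In particular, part 2) applies to the two-state model simulated in \cite{KL}, and to the time point with the lowest classification probability.

\medskip
\begin{proof}
In case 1), the states are independent under $\P$. The Viterbi alignment is then a PMAP-alignment both before and after the peep, so $L_t\le0$. We turn to case 2).

\paragraph{The observations.}
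Code $Y_u$ by $Z_u\in\{-1,1\}$. If $p_{11}p_{22}<p_{12}p_{21}$, reverse the coding at even times. Let $w\in(0,1)$ be the smaller of $\sqrt{p_{12}p_{21}/(p_{11}p_{22})}$ and its reciprocal. The probability of a coded path $z$ with $k$ sign changes is then proportional to the weight
$$w^k\exp\Big[\sum_{u=1}^nh_uz_u\Big],$$
where $h_u$ is $\pm\frac12\ln(f_1(x_u)/f_2(x_u))$ plus a term that does not depend on the observations. By assumption, we can choose $h_1,\ldots,h_n$ freely. Fix $h>0$ with $w\exp[7h]<1$. Let $(h_u)$ repeat the pattern $(a_1,a_2,a_3):=(2h,-h,-h)$, except that $h_1:=h$. Then $\sum_uh_u=-h$, and the sum of $h_u$ over any interval lies in $[-3h,3h]$.

\paragraph{The two alignments.}
The constant paths $-1$ and $+1$ have weights $\exp[h]$ and $\exp[-h]$. A path with $k\ge1$ sign changes has $k+1\le2k$ constant pieces, so its weight is at most $(w\exp[6h])^k<\exp[-h]$. Hence the Viterbi alignment is constantly $-1$. If a peep at $t$ shows $Z_t=-1$, nothing changes. If it shows $Z_t=1$, the restricted alignment is constantly $+1$. With $M:=\sum_uZ_u$, we obtain
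\begin{equation}\label{Lt}
L_t=-E\big[M\,I_{\{Z_t=1\}}\big].
\end{equation}

\paragraph{The limit of $M/n$.}
For real $\theta$, let $\Lambda(\theta)$ be the largest eigenvalue of the positive matrix
$$\mathbb T(\theta):=\prod_{j=1}^3\left[\left(\begin{array}{cc}\exp[a_j+\theta]&0\\0&\exp[-a_j-\theta]\end{array}\right)\left(\begin{array}{cc}1&w\\w&1\end{array}\right)\right].$$
Multiply the weight of each path by $\exp[\theta\sum_uz_u]$ and sum over the paths. For fixed $\theta$, the result is within a constant factor of the sum of the entries of $\mathbb T(\theta)^{n/3}$. Therefore
\begin{equation}\label{mgf}
\frac1n\ln E\exp[\theta M]\to\frac13\ln\frac{\Lambda(\theta)}{\Lambda(0)}.
\end{equation}
The determinant of $\mathbb T(\theta)$ is $(1-w^2)^3$ for all $\theta$, so $\Lambda$ is a smooth function of the trace, with positive derivative. Since $a_1+a_2+a_3=0$, the trace equals
$$2\cosh(3\theta)+2w^2\sum_{j=1}^3\cosh(2a_j-\theta).$$
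Its derivative at zero is $-2w^2(\sinh4h-2\sinh2h)<0$. Thus the limit in (\ref{mgf}) has a negative derivative at zero, say $-\kappa$. By Chernoff's inequality, $M/n\to-\kappa$ in probability. As $|M|\le n$, it follows that $E|M+\kappa n|=o(n)$.

\paragraph{Conclusion.}
Changing one coordinate of a path multiplies its weight by at least $w^2\exp[-4h]$. Hence $\P(Z_t=1)\ge c_1$ for some $c_1>0$ that depends on neither $t$ nor $n$. By (\ref{Lt}),
$$L_t\ge\kappa n\,\P(Z_t=1)-E|M+\kappa n|\ge\kappa c_1n-o(n),$$
uniformly in $t$.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{trace}}\label{app:trace}
Put $A:=B_s^-$ and $\Gamma:=\sum_{l<u<s}g_u(B)$. By (\ref{jensen}) and Markov's inequality,
\begin{equation}\label{open}
\P_B(A\mbox{ is open})\le\frac{\Gamma}{\delta}.
\end{equation}
For $l<u<s$, consider the event
$$H_u:=\Big\{g(B_u^-)>\frac{\delta}{8}\Big\},$$
which depends on $Y_u$ only. Since $B_u^-=A_u^-$, inequality (\ref{jensen}) applied to $A$ gives $E_B[g(B_u^-)|Y_s]\le g(A)$. Using Markov's inequality on the event that $A$ is light, we get
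$$\P_B(H_u)\le\frac14+\frac{\delta/100}{\delta/8}<\frac13.$$
Two independent paths differ at $u$ whenever $H_u$ occurs for exactly one of them. Thus
$$g_u(B)\ge2\,\P_B(H_u)\big(1-\P_B(H_u)\big)\ge\frac43\,\P_B(H_u),$$
and consequently
\begin{equation}\label{sumH}
\sum_{l<u<s}\P_B(H_u)\le\frac34\,\Gamma.
\end{equation}

We bound $U(A)$ by means of the following strategy on $A$. Let $d:=\lceil\delta/40\rceil$, and let $\xi$ be uniform on $\{1,\ldots,d\}$ and independent of $Y$. Peep successively at
$$s-\xi,\quad s-\xi-d,\quad s-\xi-2d,\quad\ldots$$
Stop after the first peep at a time $u$ for which $H_u$ fails, or when the next time would be at most $l$. Report the conditional laws of the states. Let $N$ be the number of peeps.

Between each peep and the nearest known state to its right there are at most $d-1$ unrevealed states. Each of them has conditional expected score at most $1$. The block that remains on the left has uncertainty at most $\delta/8$. Indeed, either $H_u$ failed at its right endpoint, or it has at most $d-1<\delta/40$ interior points. Hence
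\begin{equation}\label{UA}
U(A)\le(\mu+d-1)\,E_B[N|Y_s]+\frac{\delta}{8},
\end{equation}
where the expectation is also over $\xi$. The event $H_u$ occurs at every peep except possibly the last, so
$$N\le1+\sum_{l<u<s}I_{H_u}\,I_{\{u\equiv s-\xi\ ({\rm mod}\ d)\}}.$$
Each congruence has probability $1/d$, independently of $Y$. Multiplying (\ref{UA}) by the indicator that $A$ is open and taking expectations, we obtain
$$E_BU^o(A)\le\Big(\mu+d-1+\frac{\delta}{8}\Big)\P_B(A\mbox{ is open})+\frac{\mu+d-1}{d}\sum_{l<u<s}\P_B(H_u).$$
Since $d-1<\delta/40\le d$ and $\mu=\delta/2500$, the first coefficient is at most $0.1504\,\delta$, and the second is at most $1+\mu/d\le1.016$. By (\ref{open}) and (\ref{sumH}),
$$E_BU^o(A)\le(0.1504+0.762)\,\Gamma\le0.915\,\Gamma.\quad\rule{0.5em}{0.5em}$$

\subsection{Running time in Theorem \ref{main}}\label{app:time}
Let $Q_u(k,k'):=\P(Y_{u+1}=k'|Y_u=k)$. For an HMM, one forward-backward pass gives all these matrices in $O(nK^2)$ operations. In the recursions below, entries that involve conditioning on an event of probability zero play no role and are set to zero.

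\paragraph{Forward quantities.}
Fix a left endpoint $(l,i)$. The row vectors $\alpha_u$ with entries $\alpha_u(k):=\P(Y_u=k|Y_l=i)$ satisfy $\alpha_{u+1}=\alpha_uQ_u$. Put
$$R_u(k',k):=\P(Y_u=k|Y_l=i,Y_{u+1}=k')=\frac{\alpha_u(k)Q_u(k,k')}{\alpha_{u+1}(k')}.$$
Take two independent paths that start from $(l,i)$ and are conditioned to be in states $k$ and $k'$ at time $u$. Let $G_u(k,k')$ be the expected number of times in $\{l+1,\ldots,u-1\}$ at which they differ. Then $g(l,i;u,k)=G_u(k,k)$. Let $\mathbb J$ be the matrix with zeros on the diagonal and ones elsewhere. Conditioning on the two states at time $u$ gives
$$G_{l+1}=0,\qquad G_{u+1}=R_u\,(G_u+\mathbb J)\,R_u^{\top}.$$
One step of these recursions takes $O(K^3)$ operations.

\paragraph{Backward quantities.}
For a right endpoint $(r,j)$, the same recursions in reversed time give the numbers $g(u,k;r,j)$. The usual backward recursion gives $\beta_u(k):=\P(Y_r=j|Y_u=k)$. This again takes $O(K^3)$ operations per time point. We store these quantities for the interior points of every open block. They do not depend on the left endpoint. The initialization, including $g(B_0)$, takes $O(nK^3)$ operations.

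\paragraph{One iteration.}
In an open block $B=(l,i;r,j)$, the probability $\P_B(Y_u=k)$ is proportional to $\alpha_u(k)\beta_u(k)$. So the cut point $t$ is found by running the forward recursions from $l$ up to $t$ only. The new block $D=B_t^+$ has the same right endpoint as $B$. Its backward quantities, and $g(D)$ itself, are therefore already stored. For $A=B_{t-1}^-$, the value $g(A)$ is known from the forward pass. If $A$ is open, we make one backward pass over it. Thus the iteration takes $O(K^3\ell)$ operations, where $\ell:=t-1-l\ge1$.

\paragraph{All iterations.}
The number $\ell$ is determined before the peeps of the iteration are made. By (\ref{quantile}), $A$ is closed with conditional probability at least $3/4$. In that case the $\ell$ time points $l+1,\ldots,t-1$ never again belong to the interior of an open block. A time point can be removed in this way only once. Hence the values $\ell_1,\ldots,\ell_T$ in the successive iterations satisfy
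$$\frac34\,E\sum_{k=1}^T\ell_k\le n.$$
The final PMAP or Viterbi pass takes $O(nK^2)$ operations. The expected total is therefore $O(nK^3)$.\ \rule{0.5em}{0.5em}

\begin{thebibliography}{99}

\bibitem{AM} B.~Anderson and A.~Moore. Active learning for hidden Markov models: objective functions and algorithms. In \textit{Proceedings of the 22nd International Conference on Machine Learning}, 2005.

\bibitem{Brier} G.~W. Brier. Verification of forecasts expressed in terms of probability. \textit{Monthly Weather Review}, 78:1--3, 1950.

\bibitem{Dasgupta} S.~Dasgupta. Analysis of a greedy active learning strategy. In \textit{Advances in Neural Information Processing Systems 17}, 2004.

\bibitem{GK} D.~Golovin and A.~Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. \textit{Journal of Artificial Intelligence Research}, 42:427--486, 2011. arXiv:1003.3967.

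\bibitem{KG05} A.~Krause and C.~Guestrin. Near-optimal nonmyopic value of information in graphical models. In \textit{Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence}, 2005. arXiv:1207.1394.

\bibitem{KG} A.~Krause and C.~Guestrin. Optimal value of information in graphical models. \textit{Journal of Artificial Intelligence Research}, 35:557--591, 2009. arXiv:1401.3474.

\bibitem{Kristjansson} T.~Kristjansson, A.~Culotta, P.~Viola and A.~McCallum. Interactive information extraction with constrained conditional random fields. In \textit{Proceedings of the 19th National Conference on Artificial Intelligence}, 2004.

\bibitem{KL} K.~Kuljus and J.~Lember. On the accuracy of the Viterbi alignment. arXiv:1307.7948, 2013.

\bibitem{LK} J.~Lember and A.~Koloydenko. Bridging Viterbi and posterior decoding: a generalized risk approach to hidden path inference based on hidden Markov models. \textit{Journal of Machine Learning Research}, 15:1--58, 2014. arXiv:1007.3622.

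\bibitem{Mehlhorn} K.~Mehlhorn. Nearly optimal binary search trees. \textit{Acta Informatica}, 5:287--295, 1975.

\bibitem{Scheffer} T.~Scheffer, C.~Decomain and S.~Wrobel. Active hidden Markov models for information extraction. In \textit{Advances in Intelligent Data Analysis}, 2001.

\end{thebibliography}
\end{document}
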